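\documentclass[11pt]{article}
\usepackage{indentfirst,amsmath,amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{defn}[prop]{Definition}
\newenvironment{prf}{\trivlist \item[\hskip \labelsep{\bf Proof.}]}{\hfill $\bullet$ \endtrivlist}

\newcommand{\head}[1]{\par\vspace{5mm}{\bf #1}\par\nopagebreak\vspace{3mm}}
\newcommand{\calu}{\mathcal{U}}
\newcommand{\calv}{\mathcal{V}}
\newcommand{\calm}{\mathcal{M}}
\newcommand{\calh}{\mathcal{H}}
\newcommand{\calk}{\mathcal{K}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\tri}[1]{\nabla_{#1}}
\newcommand{\tris}[1]{\nabla^{*}_{#1}}

\begin{document}

\title{Time and harmonic transforms of strongly controllable group systems:
a characterization up to merging of input symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\head{ABSTRACT}

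Mackenthun showed that the forward and backward, time domain and spectral domain
encoders of a strongly controllable group system are related by graph automorphisms
of a shift register trellis. We determine which automorphisms occur, when the system
may have larger input alphabets that are merged, symbol by symbol, onto the given ones.
If the encoders have separate bases, the only condition is that inputs consisting of one
generator are fixed. If they share a basis, there is exactly one more condition, which
we call the head law. A single system, the full symmetry system of the trellis, produces
all these automorphisms as its bases vary. The larger alphabets are needed. For the
trellis with one input bit at each length $0,\ldots,\ell$, almost all time invariant
automorphisms that meet the conditions for time reversal require a number of inputs
doubly exponential in $\ell$. We also construct systems of nilpotency class two whose
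time and harmonic transforms have, for every choice of bases, all the dependences that
a graph automorphism can have.

\newpage
\head{1. INTRODUCTION}

A group system is a set of sequences that is a group under componentwise
multiplication. Such sets were studied in symbolic dynamics by Kitchens \cite{KIT}.
Forney and Trott \cite{FT}, following the approach of Willems \cite{JW} to linear
systems, gave them a theory of states and minimal encoders, and Loeliger and
Mittelholzer \cite{LM} developed the corresponding theory of group trellises.
We consider complete, time invariant, strongly controllable systems over finite groups.
In such a system every sequence is a unique ordered product of generators, one for each
time interval $[t,t+k]$ with $0\le k\le\ell$. A choice of the available generators
is a basis.

When the group is nonabelian, the order of the product matters. Mackenthun \cite{M1}
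compared four orders, which give a time domain encoder and a spectral domain encoder
for each direction of time. Encoding with one of them and decoding with another is a
permutation of the inputs, which we call a {\it transform}. The {\it time transform}
compares forward with backward time, and the {\it harmonic transform} compares the time
domain with the spectral domain. Mackenthun proved that both are trivial for an abelian
system with a common basis. For a general system he proved that every transform is a
graph automorphism, or {\it symmetry}, of a shift register trellis. He also computed the
group of all symmetries, the full symmetry system of Sindhushayana, Marcus, and Trott
\cite{SMT}. A symmetry applies to the input on each interval a permutation that may
depend in any way on the inputs on larger intervals containing it.

Since a transform comes from a group law, one might expect it to be much more special
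than this. We ask how special it has to be. The later papers \cite{M2,M3} describe group
systems by their generators and again observe that the encoders can differ, but we know
of no converse to the theorems of \cite{M1}.

We prove a converse in the following form. A transform {\it covers} a symmetry if it
becomes that symmetry after some input symbols of the same length are identified.
Every transform fixes the inputs that consist of one generator. If the two encoders share
a basis, then a generator that comes first in both products cancels. We call the
resulting identity the {\it head law}. Our main theorem says that these necessary
conditions are sufficient for a symmetry to be covered. It treats any finite number of
encoders at once, and it also determines when the system can be taken over a solvable
group or a $p$-group. Thus, among properties that survive the identification of symbols,
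the theorems of \cite{M1} can be improved by these two conditions and no further.

The example behind the theorem is the full symmetry system itself. It is a group system,
so it has encoders of its own, and we choose its generators to act as the operations
``put one more symbol in front.'' Letting generators act on normal forms is an old
device, due to van der Waerden \cite{VDW}, and completing a partial action to a finite
one goes back to M. Hall \cite{HALL}. Here the action must respect several normal forms
and the shift register structure simultaneously.

The construction enlarges the alphabets and chooses the basis, and we examine both
freedoms. For the time and harmonic transforms, we show by counting that an exponential
enlargement is necessary in general. We then give a second construction in which the
bases are arbitrary. In it, redrawing one entry of a random input changes the transform
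on any given subinterval with probability close to one. For time invariant bases, a
weaker form of universality follows, in which the transform is tested only on selected
inputs.

Section 2 reviews symmetries and encoders. Section 3 derives the head law, and Section 4
proves the converse. The lower bound is in Section 5, and the construction for arbitrary
bases is in Section 6. The only substantial outside result in the proofs is Pyber's
bound on the number of finite groups \cite{PYB}, which is used in Section 5.

\head{2. GROUP SYSTEMS AND THEIR ENCODERS}

\head{2.1 Tensor sets and symmetries}

Fix $\ell\ge1$. An {\it interval} is a set of integers $I=[a,b]$ whose {\it length}
$|I|=b-a$ lies between $0$ and $\ell$. Write
$$
\tri{I}=\{J: J\supseteq I\},\qquad \tris{I}=\{J: J\supsetneq I\},
$$
where $J$ ranges over intervals. These finite sets index the triangles of \cite{M1}.

Let $U_0,\ldots,U_\ell$ be finite sets, each with a distinguished symbol $0$. They define
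the {\it tensor set} $\calu=\prod_I U_{|I|}$. We call $\calu$ {\it binary} if every $U_k$
is $\{0,1\}$. The {\it support} of $u\in\calu$ is the set of $I$ with $u_I\ne0$. We write
$u\setminus J$ for $u$ with its entry at $J$ replaced by $0$.

A {\it symmetry} of $\calu$ is a map of the form
$$
\omega(u)_I=\omega_I[u](u_I),
$$
where the {\it separating permutation} $\omega_I[u]\in\Sym(U_{|I|})$ depends only on the
restriction of $u$ to $\tris{I}$. By \cite[Section 7]{M1}, these are the graph
automorphisms of the shift register trellis of $\calu$; we use only the formula.
A symmetry can be inverted one length at a time, starting from length $\ell$, and it
permutes the restrictions of tensors to each $\tri{I}$ and each $\tris{I}$. The symmetries
form the {\it full symmetry system} $\calm$, a generalized wreath product in the sense of
\cite{BPRS}, with multiplication
\begin{equation}
\label{chain}
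(\omega\eta)_I[u]=\omega_I[\eta(u)]\,\eta_I[u].
\end{equation}
A symmetry is {\it constant} if it commutes with the time shift. It is {\it normalized}
if $\omega_I[0]$ is the identity for all $I$, or equivalently if it fixes every tensor
with at most one nonzero entry. The normalized symmetries form a subgroup.

\head{2.2 Encoders}

A {\it group system} over a finite group $A$ is a closed, shift invariant subgroup
$C$ of $A^{\mathbf Z}$. For $S\subseteq\mathbf Z$, let $C^S$ be the normal subgroup of
sequences that are trivial outside $S$. All our systems are {\it $\ell$-controllable},
meaning that $C=C^{(-\infty,t+\ell)}C^{[t,\infty)}$ for every $t$. We do not require
$\ell$ to be least. The {\it granule} \cite{FT} on $I=[a,b]$ is
$$
\Gamma_I=C^I/C^{[a,b)}C^{(a,b]}.
$$
The shift identifies all granules of length $k$ with one group $\Gamma_k$.
The inputs of $C$ form the tensor set $\calv=\prod_I\Gamma_I$, with the identities as
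distinguished symbols. The {\it number of inputs} per unit time is
$q(C)=\prod_{k=0}^\ell|\Gamma_k|$.

A {\it basis} assigns to each $\gamma\in\Gamma_I$ a representative $g_I(\gamma)\in C^I$,
called a {\it generator}, with $g_I(1)=1$. It is {\it constant} if the assignment commutes
with the shift. By an {\it order} we mean a shift invariant total order $\prec$ on
intervals such that $J\prec I$ whenever $J\supsetneq I$. A basis and an order define the
{\it encoder}
$$
E:\calv\to C,\qquad E(v)=\prod_I g_I(v_I),
$$
where the factors are written from left to right according to $\prec$. At each time only
finitely many factors are nontrivial. With the product convention of \cite{M1}, its
four encoders have the following orders.
\begin{center}
\begin{tabular}{llll}
encoder & order & comes first & in case of a tie\\ \hline
forward time domain & $\prec_X$ & earlier start & longer\\
backward time domain & $\prec_Y$ & later end & longer\\
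forward spectral domain & $\prec_s$ & longer & later start\\
backward spectral domain & $\prec_{s,Y}$ & longer & earlier start
\end{tabular}
\end{center}
The {\it transform} from $E$ to another encoder $E'$ is $T=E'^{-1}E$. It is a time
transform if the orders are the {\it time pair} $(\prec_X,\prec_Y)$, and a harmonic
transform if they are the {\it harmonic pair} $(\prec_X,\prec_s)$.

To study one triangle, put
$$
N_{[a,b]}=C^{(-\infty,b)}C^{(a,\infty)},\qquad Q_I=C/N_I .
$$
The closed normal subgroup $N_I$ contains $C^J$ when $J\not\supseteq I$, and is contained
in $N_J$ when $J\supseteq I$. If $xy\in C^{[a,b]}$ with $x\in C^{(-\infty,b)}$ and
$y\in C^{(a,\infty)}$, then both $x$ and $y$ lie in $C^{[a,b]}$. Hence
$C^I\cap N_I=C^{[a,b)}C^{(a,b]}$, and we may regard $\Gamma_I$ as a subgroup of $Q_I$. Then
\begin{equation}
\label{local}
E(v)=P_I(v)\,v_I\quad\text{in }Q_I,
\end{equation}
where $P_I(v)$ is the ordered product of the $g_J(v_J)$ with $J\in\tris{I}$.
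For the four orders above, the next lemma is essentially in \cite{FT,M1}.

\begin{lem}
\label{enc}
Every encoder $E$ is a bijection, and $E(v)=E(v')$ in $Q_I$ if and only if $v$ and $v'$
agree on $\tri{I}$. In particular $|Q_I|\le q(C)^{\ell+1}$. Every transform $T=E'^{-1}E$
is a normalized symmetry of $\calv$, given by
\begin{equation}
\label{corr}
(Tv)_I=c_I(v)\,v_I,\qquad c_I(v)=P'_I(Tv)^{-1}P_I(v)\in\Gamma_I .
\end{equation}
\end{lem}

\begin{prf}
If $v,v'$ agree on $\tri{I}$, use (\ref{local}). Otherwise let $J\in\tri{I}$ be maximal
with $v_J\ne v'_J$. Then (\ref{local}) shows that $E(v)\ne E(v')$ in $Q_J$, which is a
quotient of $Q_I$. This proves the equivalence, and also that $E$ is injective.

For surjectivity we first check that, for $I=[a,b]$,
\begin{equation}
\label{meet}
N_{[a-1,b]}\cap N_{[a,b+1]}\subseteq C^IN_I .
\end{equation}
Let $c$ belong to the left side. Both sides contain $C^{(-\infty,b)}$, so we may assume
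$c\in C^{[a,\infty)}$. Write $c=xy$ with $x\in C^{(-\infty,b]}$ and $y\in C^{(a,\infty)}$.
Then $x\in C^I$ and $y\in N_I$, as required. When $|I|=\ell$, the left side of
(\ref{meet}) is $C$, by controllability.

Now fix $c\in C$. Suppose the entries of $v$ of length greater than $k$ have been chosen
so that $E(v)=c$ in $Q_J$ whenever $|J|>k$. For $|I|=k$, (\ref{meet}) shows that
$P_I(v)^{-1}c\in\Gamma_I$, and we take this element as $v_I$. After length $0$ we have
$E(v)=c$, since the elements of $N_{[t,t]}$ are trivial at time $t$.

Finally, (\ref{corr}) follows by applying (\ref{local}) to $E(v)=E'(Tv)$. By the
equivalence already proved, $(Tv)_J$ depends only on $v$ restricted to $\tri{J}$. So
$c_I(v)$ depends only on $v$ restricted to $\tris{I}$, and it is trivial for the trivial
input.
\end{prf}

Both of our examples will be presented by coordinates, using the following lemma.

\begin{lem}
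\label{coord}
Let $G=\prod_I G_{|I|}$ be a tensor set with a shift invariant group law whose identity
is the zero tensor. Suppose the entry of a product at $I$ depends only on the entries of
the factors on $\tri{I}$. Take the restriction to $\tri{[t,t]}$ as the symbol at time $t$.
Then $G$ is an $\ell$-controllable group system. The subgroup $G^S$ consists of the
tensors supported on intervals contained in $S$, and the entry at $I$ identifies
$\Gamma_I$ with $G_{|I|}$.
\end{lem}

\begin{prf}
Restriction to any family of intervals closed under enlargement is a homomorphism onto
a quotient group. The symbols therefore embed the compact group $G$ as a group system,
and the description of $G^S$ follows. Given $c\in G$ and $S$, obtain $c'$ from $c$ by
erasing the entries on intervals contained in $S$. Then $cc'^{-1}\in G^S$.
For $S=(-\infty,t+\ell)$ we have $c'\in G^{[t,\infty)}$, which proves controllability.
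If $c\in G^{[a,b]}$ has zero entry at $I=[a,b]$, then $S=[a,b)$ gives $c'\in G^{(a,b]}$.
So the restriction of $G^I$ to $\tri{I}$ has kernel $G^{[a,b)}G^{(a,b]}$.
\end{prf}

\head{3. THE HEAD LAW}

Suppose the support of $u$ meets $\tris{I}$. The first interval of this intersection in
an order $\prec$ is the {\it $\prec$-head of $u$ over $I$}. A head is maximal under
inclusion in the support of $u$. Given two orders, we speak of a {\it common head} if
the two heads are equal.

\begin{defn}
A symmetry $\omega$ obeys the head law for $(\prec,\prec')$ if
$$
\omega_I[u]=\omega_I[u\setminus J]
$$
whenever $J$ is the common head of $u$ over $I$. The set of normalized symmetries that
obey this law is denoted $\calh(\prec,\prec')$.
\end{defn}

For the time pair, $J$ is a common head exactly when it contains all the other intervals
of the support in $\tris{I}$. For the harmonic pair, it must be strictly longer than all
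of them and start no later than any of them.

\begin{lem}
\label{basic}
Let $\omega$ be a normalized symmetry.

(i) The supports of $u$ and $\omega(u)$ have the same maximal intervals, with the same
entries. In particular $u$ and $\omega(u)$ have the same heads.

(ii) If $\omega\in\calh(\prec,\prec')$ and $J$ is the common head of $u$ over $I$, then
$\omega(u\setminus J)$ and $\omega(u)\setminus J$ agree on $\tri{I}$.

(iii) $\calh(\prec,\prec')$ is a group.
\end{lem}

\begin{prf}
If $u$ vanishes on $\tris{K}$, then $\omega(u)$ agrees with $u$ on $\tri{K}$. The same
holds for $\omega^{-1}$, and (i) follows.

For (ii), take $K\in\tri{I}$. If $K\not\subseteq J$, then $\omega(u)_K$ does not depend on
$u_J$. If $K=J$, both entries are $0$, because $J$ is maximal. If $K\subsetneq J$, then
$J$ is also the common head over $K$, and the law applies.

Conversely, the agreement in (ii) at the entry $I$, for all values of $u_I$, is the head
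law. By (i), the property in (ii) passes to products and inverses. This gives (iii).
\end{prf}

\begin{prop}
\label{nec}
If $E$ and $E'$ have the same basis and have orders $\prec$ and $\prec'$, then
$T=E'^{-1}E$ belongs to $\calh(\prec,\prec')$.
\end{prop}

\begin{prf}
Let $J$ be the common head of $v$ over $I$, and put $w=T(v\setminus J)$. By Lemma
\ref{basic}(i), each $K\in\tri{I}$ in the support of $w$ lies inside some $K'$ in the
support of $v\setminus J$. Then $J\prec'K'\preceq'K$. In particular $w_J$ is trivial.
Let $w^+$ be $w$ with the entry $v_J$ inserted at $J$. In $Q_I$ we have
$$
E'(w^+)=g_J(v_J)E'(w)=g_J(v_J)E(v\setminus J)=E(v).
$$
Lemma \ref{enc} now gives $(Tv)_I=w^+_I=T(v\setminus J)_I$.
\end{prf}

\begin{defn}
A merging from $C$ to $\calu$ is a map $\pi:\calv\to\calu$ given entry by entry by
surjections $\pi_k:\Gamma_k\to U_k$ with $\pi_k(1)=0$. A transform $T$ covers a symmetry
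$\omega$ of $\calu$, through $\pi$, if $\pi T=\omega\pi$.
\end{defn}

The identity $\pi T=\omega\pi$ is required on all inputs of $C$. Let $H_k$ be the set of
$h\in\Gamma_k$ for which there is a permutation $\psi_k(h)$ of $U_k$ with
$$
\pi_k(h\gamma)=\psi_k(h)(\pi_k(\gamma))\quad\text{for all }\gamma\in\Gamma_k.
$$
Then $H_k$ is a subgroup and $\psi_k:H_k\to\Sym(U_k)$ is a homomorphism.

\begin{lem}
\label{desc}
Suppose $T$ covers $\omega$. Then $\omega$ is normalized, and it obeys the head law for
any pair of orders for which $T$ does. For $|I|=k$ we have $c_I(v)\in H_k$ and
\begin{equation}
\label{psi}
\omega_I[\pi v]=\psi_k(c_I(v)).
\end{equation}
\end{lem}

\begin{prf}
To get (\ref{psi}), apply $\pi_k$ to (\ref{corr}) and let $v_I$ vary. Every $u\in\calu$
has a preimage with the same support, so the other statements follow from (\ref{psi}).
\end{prf}

\head{4. THE FULL SYMMETRY SYSTEM AS A UNIVERSAL EXAMPLE}

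\head{4.1 Construction of a basis}

For each $k$, let $S_k$ be a transitive subgroup of $\Sym(U_k)$. Let $W$ be the group of
all symmetries whose separating permutations of length $k$ lie in $S_k$. The choice
$S_k=\Sym(U_k)$ gives $W=\calm$.

Take the function $\omega_I[\,\cdot\,]$ as the entry of $\omega\in W$ at $I$. By
(\ref{chain}) and Lemma \ref{coord}, $W$ is an $\ell$-controllable group system; for
$\calm$ this is noted in \cite[Subsection 7.3]{M1}. An element $\gamma$ of its granule
$\Gamma_J$ is an arbitrary function from restrictions of tensors to $\tris{J}$ into
$S_{|J|}$. Define
$$
\pi_{|J|}(\gamma)=\gamma[0](0).
$$
By transitivity this is a merging from $W$ to $\calu$. An output of an encoder of $W$ is
a symmetry of $\calu$, so we can apply it to the zero tensor.

\begin{thm}
\label{univ}
Let $\prec_1,\ldots,\prec_n$ be orders, and let $\omega_1,\ldots,\omega_n\in W$ be
normalized, with $\omega_j^{-1}\omega_i\in\calh(\prec_i,\prec_j)$ for all $i,j$. Then $W$
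has a basis whose encoders $E_i$ for these orders satisfy
\begin{equation}
\label{orbit}
E_i(v)(0)=\omega_i(\pi v)\qquad\text{for all $i$ and all $v\in\calv$.}
\end{equation}
If the $\omega_i$ are constant, the basis is constant.
\end{thm}

\begin{prf}
Fix $J$ and $\gamma\in\Gamma_J$, and put $x=\pi_{|J|}(\gamma)$. For a tensor $u$ with
$u_J=0$, let $u^+$ be $u$ with the entry $x$ inserted at $J$. We define the generator
$h=g_J(\gamma)$ by its separating permutations. Let $h_J[\,\cdot\,]=\gamma$, and let
$h_I[\,\cdot\,]$ be trivial for $I\not\subseteq J$. For $I\subsetneq J$, call $(i,u)$ a
{\it tail} if $u$ is supported in $\tris{I}$ and $J\prec_iK$ for all $K$ in its support.
For each tail, set
\begin{equation}
\label{gen}
h_I[\omega_i(u)]=(\omega_i)_I[u^+]\;\big((\omega_i)_I[u]\big)^{-1}.
\end{equation}
This prescribes $h_I$ at certain restrictions to $\tris{I}$. At all others let it be the
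identity.

We must show that these prescriptions are consistent. If $x=0$ they are all trivial, so
let $x\ne0$. Suppose $(i,u)$ and $(j,w)$ are tails with $\omega_i(u)=\omega_j(w)$ on
$\tris{I}$. Put $\eta=\omega_j^{-1}\omega_i$, so that $\eta(u)=w$ on $\tris{I}$. By Lemma
\ref{basic}(i), the maximal intervals in the support of $u$ are in the support of $w$.
Hence $J$ precedes the support of $u$ in $\prec_j$ as well as in $\prec_i$, and $J$ is
the common head of $u^+$ over $I$. The head law and Lemma \ref{basic} give
$$
\eta_I[u^+]=\eta_I[u],\qquad \eta(u^+)=w^+\text{ on }\tris{I}.
$$
Applying (\ref{chain}) to $\omega_i=\omega_j\eta$, we find
$$
(\omega_i)_I[u^+]=(\omega_j)_I[w^+]\,\eta_I[u],\qquad
(\omega_i)_I[u]=(\omega_j)_I[w]\,\eta_I[u].
$$
The factor $\eta_I[u]$ cancels in (\ref{gen}), so the two tails prescribe the same
permutation.

Thus $h\in W^J$ represents $\gamma$, and $h=1$ when $\gamma=1$. We have defined a basis,
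and it is constant when the $\omega_i$ are.

Next let $I\subseteq J$, and let $u$ be supported on intervals of $\tri{I}$ that follow
$J$ in $\prec_i$. We claim that
\begin{equation}
\label{prepend}
h(\omega_i(u))=\omega_i(u^+)\quad\text{on }\tri{I}.
\end{equation}
Take $K\in\tri{I}$. If $K\not\subseteq J$, both sides have entry $\omega_i(u)_K$. If
$K=J$, note that $u$, and hence $\omega_i(u)$, vanishes on $\tri{J}$. The left entry is
then $\gamma[0](0)=x$, and the right entry is $x$ because $\omega_i$ is normalized. If
$K\subsetneq J$, the restriction of $u$ to $\tris{K}$ gives a tail. By (\ref{gen}) the
left entry is $(\omega_i)_K[u^+](u_K)$, which is the right entry.

Finally, fix $I$ and $v$. On restrictions to $\tri{I}$, the symmetry $E_i(v)$ acts as the
finite ordered product of the $g_J(v_J)$ with $J\in\tri{I}$. Apply these factors from
right to left to $0=\omega_i(0)$. By (\ref{prepend}), each one inserts the corresponding
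entry of $\pi v$ into the argument of $\omega_i$. This proves (\ref{orbit}) on $\tri{I}$.
\end{prf}

\head{4.2 The symmetries that can be covered}

We can now state the characterization. Let $\calk$ be a class of finite groups that
contains a nontrivial group and is closed under subgroups, quotients, and extensions.
Examples are all finite groups, the solvable groups, and the $p$-groups.

\begin{thm}
\label{main}
Let $\prec_1,\ldots,\prec_n$ be orders, let $\sim$ be an equivalence relation on
$\{1,\ldots,n\}$, and let $\omega_1=1,\omega_2,\ldots,\omega_n$ be symmetries of $\calu$.
The following are equivalent.

(i) There is an $\ell$-controllable group system with a merging $\pi$ to $\calu$ and
encoders $E_i$ of orders $\prec_i$, such that $E_i$ and $E_j$ share a basis when $i\sim j$,
and $E_j^{-1}E_i$ covers $\omega_j^{-1}\omega_i$ through $\pi$ for all $i,j$.

(ii) Every $\omega_i$ is normalized, and $\omega_j^{-1}\omega_i$ obeys the head law for
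$(\prec_i,\prec_j)$ when $i\sim j$.

When these hold, the system can be taken to be $\calm$. A system over a group in $\calk$
can be used if and only if, for each $k$, the separating permutations of length $k$ of
the $\omega_i$ generate a group $L_k\in\calk$. In both cases the bases can be taken
constant if the $\omega_i$ are constant.
\end{thm}

\begin{prf}
Proposition \ref{nec} and Lemma \ref{desc} show that (i) implies (ii). Given (ii), apply
Theorem \ref{univ} to each equivalence class, with $W=\calm$. The merging is the same for
all classes. If $E_i(v)=E_j(w)$, then (\ref{orbit}) gives
$\omega_i(\pi v)=\omega_j(\pi w)$, which proves (i).

If the system in (i) is over a group in $\calk$, then $\Gamma_k\in\calk$. By (\ref{psi}),
$L_k$ is a subgroup of $\psi_k(H_k)$, so $L_k\in\calk$.

Conversely, suppose every $L_k$ is in $\calk$. Choose $B_k\in\calk$ and a surjective map
$\beta_k:B_k\to U_k$ with $\beta_k(1)=0$. Let $\tilde\calu$ have alphabets
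$S_k=L_k\times B_k$, and map it onto $\calu$ by $\rho(l,b)=l(\beta_k(b))$. A symmetry
$\omega$ with separating permutations in the $L_k$ lifts to $\tilde\calu$: let
$\tilde\omega_I[u]$ be left multiplication by $(\omega_I[\rho u],1)$. Then
$\rho\tilde\omega=\omega\rho$, and lifting is a homomorphism by (\ref{chain}). It preserves
normalization and constancy. It also preserves the head law, since a common head $J$ of
$u$ either has $(\rho u)_J=0$ or is a common head of $\rho u$.

Apply Theorem \ref{univ} to the lifts in each class, with $S_k$ acting on itself, and
compose the merging with $\rho$. The symbol group of this system $W$ is an iterated
extension of direct powers of the $S_k$, so it lies in $\calk$.
\end{prf}

For two encoders we obtain converses to the comparisons in \cite[Subsection 6.3]{M1}.
The case of equal orders and separate bases is a change of basis.

\begin{cor}
\label{two}
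Fix orders $\prec$ and $\prec'$. If the two bases may differ, the symmetries covered by
transforms are exactly the normalized symmetries. If the bases must be equal, they are
exactly the elements of $\calh(\prec,\prec')$.
\end{cor}

The head law leaves many choices. Call a nonzero restriction to $\tris{I}$ {\it reduced}
if its two heads differ. Repeated deletion of the common head takes any restriction to a
unique one that is zero or reduced. An element of $\calh(\prec,\prec')$ is therefore
specified by one arbitrary permutation for each $I$ and each reduced restriction. Its
subgroup $\calh_c(\prec,\prec')$ of constant elements has order
$$
\prod_{k=0}^\ell(|U_k|!)^{\nu_k},
$$
where $\nu_k$ is the number of reduced restrictions to $\tris{[0,k]}$.

For the time pair and the harmonic pair, any restriction with two nonzero entries of
length $\ell$ is reduced. When $\calu$ is binary, this accounts for all but a fraction
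$(\ell+2)2^{-\ell-1}$ of the restrictions to $\tris{[0,0]}$. The restrictions for
$k=1,\ldots,\ell$ are together at most $2^{-\ell}$ times as numerous. So in the binary
case, the group $\calm_c$ of all constant symmetries satisfies
$$
\log|\calh_c|=(1-O(\ell2^{-\ell}))\log|\calm_c|.
$$

\begin{cor}
Let $\calu$ be binary. Each of the following occurs in some $\ell$-controllable system
over a finite $2$-group, with one constant basis for all encoders.

(i) The time and harmonic transforms both have order divisible by $2^\ell$.

(ii) For $\ell\ge2$: through one merging, the harmonic transform covers the identity of
$\calu$ and the time transform covers a nontrivial symmetry.

(iii) For $\ell\ge3$: the same as (ii), with the two transforms exchanged.
\end{cor}

\begin{prf}
By Theorem \ref{main}, the time and harmonic transforms can cover $\tau$ and $\theta$
provided that
$$
\tau\in\calh_c(\prec_X,\prec_Y),\qquad \theta\in\calh_c(\prec_X,\prec_s),\qquad
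\theta\tau^{-1}\in\calh_c(\prec_Y,\prec_s).
$$
For (i), let $\tau=\theta$ flip $u_I$ exactly when $|I|<\ell$ and $u$ is $1$ throughout
$\tris{I}$. This restriction is reduced and never results from a deletion, so the laws
hold. On shift invariant tensors with entries $1$ at length $\ell$, the map $\tau$ adds
one to an $\ell$-bit counter. It thus has an orbit of size $2^\ell$.

For (ii), take $\theta=1$, and let $\tau$ act only on the entries at $I=[t,t]$. In the
restriction to $\tris{I}$, delete the $\prec_Y$-head for as long as it equals the
$\prec_X$-head or the $\prec_s$-head. Flip $u_I$ if the process ends with support
$\{[t-2,t],[t,t+1]\}$, at which no deletion is possible. For (iii), take $\tau=1$ and define
$\theta$ in the same way, exchanging $\prec_Y$ and $\prec_s$ and using the support
$\{[t-3,t],[t-2,t+1],[t,t+2]\}$.
\end{prf}

\head{5. THE SIZE OF A COVER}

The system $\calm$ has many more inputs than $\calu$. If $q=\prod_k|U_k|$, the description
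of its granules gives
\begin{equation}
\label{upper}
\log_2q(\calm)=\sum_{k=0}^\ell\log_2(|U_k|!)\prod_{J\in\tris{[0,k]}}|U_{|J|}|
\;\le\;q^{\ell+1}\log_2q .
\end{equation}
We now show that an exponential increase is needed. Simply counting systems together with
their bases gives too little, because a basis is itself a large table. Instead we find a
part of the transform that has many free entries but uses few generators.

Pyber \cite{PYB} proved that there are at most $n^{(2/27)\mu^2+O(\mu^{5/3})}$ groups of
order $n$, where $\mu$ is the largest exponent in the prime factorization of $n$. His
proof uses the classification of finite simple groups. We need only the consequence that,
for an absolute constant $c_0$, there are at most $2^{c_0L^3}$ groups of order at most $2^L$.

\begin{thm}
\label{lower}
There is an absolute constant $c>0$ with the following property. Suppose that for some $k$
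we have $|U_k|\ge2$ and $m=\prod_{j>k}|U_j|\ge2$. Let $(\prec,\prec')$ be the time pair or
the harmonic pair. For all but a fraction $2^{-m^2/16}$ of the symmetries
$\omega\in\calh_c(\prec,\prec')$, every $\ell$-controllable system $C$ with a transform for
these orders that covers $\omega$ satisfies
$$
\log_2q(C)\ge c\,m^{2/3}/\ell^2 .
$$
The two encoders may have different bases, and the bases need not be constant.
\end{thm}

\begin{prf}
Put $I=[0,k]$ and $s=|U_k|$. For $1\le i\le\ell-k$, call $[-i,k]$ a left interval and
$[0,k+i]$ a right interval. There are $m$ assignments $x$ of symbols to the left intervals
and $m$ assignments $y$ to the right intervals. Let $u(x,y)$ have these entries and be zero
elsewhere. We study the $m\times m$ array
$$
F_\omega(x,y)=\omega_I[u(x,y)]\in\Sym(U_k).
$$
If $x$ and $y$ are nonzero, the $\prec_X$-head is a left interval and the $\prec_Y$-head is
a right interval. The $\prec_s$-head is a right interval whenever the longest interval used
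by $y$ is at least as long as that used by $x$. So for either pair, at least
$(m-1)^2/2\ge m^2/8$ of the $u(x,y)$ are reduced. For a uniformly random $\omega$, any given
array therefore has probability at most $(s!)^{-m^2/8}$.

Suppose $T$ covers $\omega$ and $q(C)^{\ell+1}\le2^L$. Lift each symbol through $\pi$,
lifting $0$ to the identity, to get inputs $v(x,y)$. If $K\in\tris{I}$ is neither left nor
right, then $v(x,y)$ is trivial on $\tri{K}$, so $Tv(x,y)$ is trivial at $K$. No right
interval contains a left interval, so the left entries of $Tv(x,y)$ depend only on $x$.
Likewise the right entries depend only on $y$. By (\ref{corr}), $c_I(v(x,y))$ is a word,
fixed by the two orders, in at most $2\ell$ elements of $Q_I$ that depend on $x$ and at most
$2\ell$ elements that depend on $y$.

By (\ref{psi}), the array $F_\omega$ is determined by the group $Q_I$, this list of at most
$4\ell m$ elements, and the homomorphism $\psi_k$. We have $|Q_I|\le2^L$ by Lemma \ref{enc}.
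The subgroup $H_k$ has a generating set of size at most $L$, and these generators and their
images determine $\psi_k$. The number of possible arrays is thus at most
$$
2^{c_0L^3+4\ell mL+L^2}\,(s!)^L .
$$
Take $L=\delta m^{2/3}/\ell$. For a small absolute constant $\delta>0$ we have
$c_0L^3+4\ell mL+L^2+L\le m^2/16$. Since $s!\ge2$, the number of arrays is then at most
$(s!)^{m^2/16}$, and their total probability is at most $2^{-m^2/16}$. For every other
$\omega$, a cover has $\log_2q(C)>L/(\ell+1)$. Take $c=\delta/2$.
\end{prf}

\begin{cor}
For the time pair or the harmonic pair, let $R(\calu)$ be the least number such that every
element of $\calh_c$ is covered in an $\ell$-controllable system with a common basis and at
most $R(\calu)$ inputs. If $\ell$ is fixed and every $U_k$ has $s$ symbols, then
$\log\log R(\calu)=\Theta(\log s)$ as $s\to\infty$. If $\calu$ is binary, then
$$
c\,2^{2\ell/3}/\ell^2\;\le\;\log_2R(\calu)\;\le\;2^{(\ell+1)(\ell+2)/2}.
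$$
\end{cor}

\begin{prf}
Use Theorem \ref{lower} with $k=0$ for the lower bounds. For the upper bounds use Theorem
\ref{main} and (\ref{upper}), noting that $\tri{[0,0]}$ has $(\ell+1)(\ell+2)/2$ members.
\end{prf}

In the binary case we do not know whether $\log\log R(\calu)$ has order $\ell$, order
$\ell^2$, or an order in between.

\head{6. SYSTEMS THAT NO BASIS SIMPLIFIES}

In Section 4 the basis was chosen to produce a given transform. This leaves open the
possibility that every system has some bases for which the transforms are simple, for
example with each entry depending on only a part of its triangle. We now exclude this.
The system is a central extension given by a shift invariant bilinear cocycle. Cocycles
of this kind are used for contraction groups by Gl\"ockner and Willis \cite{GW}.

Fix $r\ge1$, and put $Z_K=\mathbf F_2^r$ for every interval $K$. Define $n_0=0$ and, for
$1\le k\le\ell$,
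$$
e_k=r\binom{k+2}{2}+\sum_{j<k}(k-j+1)n_j,\qquad n_k=16e_k .
$$
Let $A_0=\{0\}$, and for $k\ge1$ let $A_k$ be the field with $2^{n_k}$ elements. For $|J|=k\ge1$,
choose surjective $\mathbf F_2$-linear maps
$$
\lambda_J:A_k\to\prod_{K\subseteq J\cap(J+1)}Z_K
$$
that are shifts of one another. Let $D_r$ be the set of pairs $(\alpha,z)$, with
$\alpha\in\prod_JA_{|J|}$ and $z\in\prod_KZ_K$, under the product
$$
(\alpha,z)(\alpha',z')=
\Big(\alpha+\alpha',\;z+z'+\sum_{|J|\ge1}\lambda_J(\alpha_J\alpha'_{J+1})\Big).
$$
The last term is bilinear, so $D_r$ is a group of nilpotency class two in which the
elements $(0,z)$ are central. By Lemma \ref{coord}, it is an $\ell$-controllable system
over a $2$-group, with elementary abelian granules $\Gamma_J=A_{|J|}\times Z_J$.

For $|J|=k\ge1$, an element of $D_r^J$ has $e_k$ bits besides $\alpha_J$. A choice of
generator can alter only these bits. The next two lemmas show that they are too few to
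cancel the commutators between $J$ and $J+1$.

Let $T=E'^{-1}E$ be a time or harmonic transform of $D_r$, with arbitrary bases $g$ and
$g'$. In both cases $E$ puts $J$ before $J+1$, and $E'$ puts $J+1$ before $J$. Write
$\bar x$ for the $A_k$-component of $x\in\Gamma_k$.

\begin{lem}
\label{form}
Let $|J|=k$ and $I\subseteq J\cap(J+1)$. Fix all entries of $v$ except $x=v_J$ and
$y=v_{J+1}$, and put $\zeta=\lambda_J(\bar x\bar y)$. There are functions $f_1(x)$ and
$f_2(y)$, each with at most $2^{3e_k}$ values, such that the $Z_I$-component of $(Tv)_I$ has
the form
$$
\zeta_I+\Phi\big(f_1(x),f_2(y),(\zeta_K)_{K\ne I}\big).
$$
\end{lem}

\begin{prf}
By (\ref{corr}), the entries of $Tv$ at $J$ and $J+1$ are $x$ and $y$ plus constants, and
its other entries of length at least $k$ are constants. Let $\hat x\in D_r$ have
$\alpha_J=\bar x$ as its only nonzero coordinate, and define $\hat y$ similarly at $J+1$.
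Write
$$
g_J(x)=\hat x\,p_1(x),\qquad g'_J((Tv)_J)=\hat x\,p'_1(x),
$$
and define $p_2(y),p'_2(y)$ in the same way at $J+1$. The elements $p_1(x)$ and $p'_1(x)$
lie in $D_r^J$, and their $\alpha_J$-coordinates are constant. Hence each takes at most
$2^{e_k}$ values, and the same is true of $p_2$ and $p'_2$.

In $Q_I$, the equation $E(v)=E'(Tv)$ is an equation between two finite words. Move
$\hat x$ and $\hat y$ to the left end of each word. The commutator of $\hat x$ with a factor
is a central element $(0,z)$ of $D_r^J$. It depends only on $\bar x$ and on the
$\alpha$-coordinates of length $k$ of that factor. For every factor other than $\hat x$ and
$\hat y$, these coordinates are constant; for generators of length less than $k$ they are
zero. The same remarks apply to $\hat y$. The factors $\hat x,\hat y$ occur in opposite
orders in the two words, and their commutator is $\zeta$, regarded as a central element.
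After cancelling them we get
\begin{equation}
\label{rest}
R'=R\,\zeta\,d_1(x)\,d_2(y)\quad\text{in }Q_I .
\end{equation}
Here $d_1,d_2$ are central and each takes at most $2^{e_k}$ values, and $R,R'$ are the two
words with $\hat x,\hat y$ removed.

Put $f_i=(p_i,p'_i,d_i)$. The values of $f_1,f_2$ determine $R$, and also the factors of
$R'$ on intervals of length at least $k$. The other factors of $R'$ are the generators
$g'_K((Tv)_K)$ with $|K|<k$. We can recover their entries in order of decreasing length by
reading (\ref{rest}) in $Q_K$, as in (\ref{local}). For $K\supsetneq I$, the coordinate
$\zeta_I$ vanishes in $Q_K$ and plays no part. At the last step, $K=I$, it is added to the
$Z_I$-component of $(Tv)_I$.
\end{prf}

The following argument uses Lindsey's bound for Hadamard matrices, as in the work of
Chor and Goldreich \cite{CG}.

\begin{lem}
\label{coll}
Let $v,v'$ be random inputs for which the pairs $(v_K,v'_K)$, $K\in\tri{I}$, are independent
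and each $v_K$ is uniform. Suppose that $v'_K$ is an independent copy of $v_K$ for $K$ in a
fixed nonempty subset of $\tri{I}$, and that $v'_K=v_K$ for the other $K\in\tri{I}$. Then
$$
\Pr[(Tv)_I=(Tv')_I]\le2^{1-r}.
$$
\end{lem}

\begin{prf}
If the subset is $\{I\}$, the probability is $1/|\Gamma_I|$ by (\ref{corr}). Otherwise it
contains some $K\supsetneq I$. Then $K$ is one of two intervals $J,J+1$ that both contain
$I$. We take $K=J$, the other case being symmetric. Put $k=|J|$, $e=e_k$, and $n=n_k$.

Condition on all entries of $\tri{I}$ outside $J$ and $J+1$, on $v'_J$, and also on
$v'_{J+1}$ if it is an independent copy. Then $x=v_J$ and $y=v_{J+1}$ are still independent
and uniform, and the $Z_I$-component of $(Tv')_I$ is a function $f_3(y)$ with at most
$2^r\le2^e$ values. The values of $f_1(x),f_2(y),f_3(y)$ divide the pairs $(x,y)$ into at
most $2^{7e}$ rectangles $X\times Y$. Let $b\le e$ be the number of bits of $\zeta$. By Lemma
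\ref{form}, on each rectangle the event $(Tv)_I=(Tv')_I$ confines $\zeta$ to at most
$2^{b-r}$ values.

A nonzero linear functional of $\zeta=\lambda_J(\bar x\bar y)$ is a nondegenerate bilinear
form $B(\bar x,\bar y)$, because $A_k$ is a field and $\lambda_J$ is onto. The matrix
$(-1)^B$ has orthogonal rows and norm $2^{n/2}$. Consequently the mean of
$1_X(x)1_Y(y)(-1)^{B(\bar x,\bar y)}$ has absolute value at most $2^{-n/2}$. Fourier
inversion on $\mathbf F_2^b$ gives, for each value $\zeta_0$,
$$
\Pr[x\in X,\ y\in Y,\ \zeta=\zeta_0]\le2^{-b}\Pr[x\in X,\ y\in Y]+2^{-n/2}.
$$
Summing over rectangles and permitted values bounds the probability by
$2^{-r}+2^{7e+b-r-n/2}$. This is at most $2^{1-r}$, since $n=16e$.
\end{prf}

\begin{thm}
\label{robust}
Let $T$ be a time or harmonic transform of $D_r$, for any two bases.

(i) Let $I\subseteq J$. If the entry at $J$ of a uniformly random input $v$ is drawn again,
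then $(Tv)_I$ changes with probability at least $1-2^{1-r}$.

(ii) Let $\calu$ be a tensor set with $N$ restrictions to $\tri{[0,0]}$, and suppose
$2^r>2(\ell+1)^2N^2$. If both bases are constant, there are maps
$\iota_I:U_{|I|}\to\Gamma_I$, of period $\ell+1$ in time, such that for every $I$ the single
entry $(T\iota u)_I$ determines all of $u$ on $\tri{I}$. Hence every constant symmetry of
$\calu$ equals $\kappa T\iota$ for some maps $\kappa_I:\Gamma_I\to U_{|I|}$ of period $\ell+1$.
\end{thm}

\begin{prf}
Part (i) is a case of Lemma \ref{coll}. For (ii), choose $\iota_I(x)$ uniformly and
independently for each length, each starting time modulo $\ell+1$, and each symbol $x$.
Intervals of equal length in $\tri{I}$ have distinct starting times modulo $\ell+1$. So if
$u$ and $u'$ differ on $\tri{I}$, Lemma \ref{coll} applies to $\iota u$ and $\iota u'$.
Since $T$ commutes with the shift, there are at most $(\ell+1)^2N^2$ coincidences to avoid,
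and some choice of $\iota$ avoids them all. Given a constant symmetry $\omega$, set
$\kappa_I((T\iota u)_I)=\omega(u)_I$, and let $\kappa_I$ be $0$ elsewhere. This is well
defined because $\omega(u)_I$ depends only on $u$ restricted to $\tri{I}$.
\end{prf}

Part (i) shows that no entry can be removed from the triangles of \cite{M1}, even after the
best choice of bases. Part (ii) asks for less than a cover: it concerns only the inputs
$\iota u$, and $\iota$ need not send $0$ to the identity. This is why neither normalization
nor the head law appears in it.

\head{NOTE ON THE WORD ``NORMALIZED''}

One informal description above must be corrected. A symmetry is normalized when
$\omega_I[0]$ is the identity for every $I$. This says that an input consisting of one
generator keeps {\it that generator's entry}; entries on its proper subintervals may change.
The abstract, the introduction, and the sentence defining the term in Subsection 2.1 say
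instead that such an input is fixed. That stronger statement is true for a common basis,
where it follows from normalization and the head law, but it is false in general for separate
bases. In those three places the condition should be read as $\omega_I[0]=1$ for all $I$.
All numbered statements and their proofs use only this definition.

\end{document}
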